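# Logistic Confidence Bounds and Bandits without the $d^2$ Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with a fixed design, the confidence width for a single prediction does not grow with the dimension $d$. The corresponding bounds for logistic regression require a burn-in of order $d^2$ samples, because the maximum likelihood estimator is biased. We show that this cost is not inherent in the problem. Our estimator solves the likelihood equation with random *complex* weights whose higher moments vanish. For every fixed design, it attains the Gaussian confidence width once all leverages are below an inverse polylogarithm of the sample size. A regularized version needs no burn-in. For logistic bandits with finitely many arms, we obtain regret $\tilde O(\sqrt{dv^*T}+\kappa d)$, where $v^*$ is the variance of the best arm and $1/\kappa$ bounds all variances from below. This answers a question of Mason, Jun and Jain, and the guarantee extends to changing arm sets.

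## 1 Introduction

Clicks, treatment outcomes and pairwise preferences are binary, and they are commonly modelled by logistic regression. A learner acting on such data needs a confidence interval for the value of each action. In the linear model, least squares gives an interval of a few standard deviations for every fixed design. This fact underlies the $\sqrt{dT\log K}$ regret of linear bandits with $K$ arms.

For the logistic model, Jun et al. [10] prove such an interval under a *burn-in* condition, which requires all leverages to be $O(1/d)$. Meeting it takes at least of order $d^2$ samples, and it adds a term $\kappa d^2$ to the worst-case regret. Mason, Jun and Jain [18] trace this term to the bias of the maximum likelihood estimator (MLE). They raise the question of whether bias correction can bring it down to the order $d$ of linear bandits.

We answer this affirmatively, with an estimator that applies to every fixed design. It needs no repeated covariates, no distributional assumption on them, and no pilot estimate.

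**Related work.** The threshold $n\gg d^2$ for likelihood inference is classical [20]. Firth [9] removes the leading bias term. For i.i.d. data, the jackknife lowers the threshold to $n\gg d^{3/2}$ [16], and for Gaussian covariates the bias can be characterized even when $n\asymp d$ [23]. Bias of higher order has been removed in other models by U-statistics [22] and by the iterated bootstrap [12]. For arbitrary fixed designs, the closest results are [15] and its improvement [10].

Optimistic algorithms for logistic bandits attain regret $\tilde O(d\sqrt{v^*T}+\kappa d^2)$, up to factors depending on the parameter norm [8, 2]. For a fixed set of $K$ arms, [18] reduces the leading term to $\sqrt{dv^*T\log K}$ and keeps the worst-case term $\kappa d^2$. For changing arms, the $\sqrt{dT}$ bounds of [15, 10] assume diverse stochastic contexts. Bae and Lee [5] remove the diversity assumption and obtain $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$.

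Our estimator has several precedents. Real random weights in estimating equations give the generalized bootstrap [7]. Imaginary noise is used to cancel Gaussian measurement error of known variance [19], and random roots of unity cancel unwanted monomials in permanent estimation [11]. The law of our weights comes from M. Riesz's interpolation formula [21].

**Contributions.** We replace the dimension in the burn-in condition by a polylogarithm, and obtain an efficient linear expansion of the estimator (Theorem 1). We show that a logarithm is necessary (Proposition 1). Given a bound on the parameter norm, we remove the burn-in entirely (Theorem 2). Finally, we derive regret bounds with lower-order term $\tilde O(\kappa d)$ for both fixed and changing arms (Theorem 3).

## 2 Problem setting

Let $\mu(z)=1/(1+e^{-z})$, and let $\dot\mu$ be its derivative. Given fixed vectors $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge3$, we observe independent labels $y_i\sim\mathrm{Bernoulli}(\mu(x_i^\top\theta))$, where $\theta$ is unknown. Write $\varepsilon_i=y_i-\mu(x_i^\top\theta)$. The Fisher information and the maximal leverage are
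$$H=\sum_{i=1}^n\dot\mu(x_i^\top\theta)x_ix_i^\top,\qquad \xi^2=\max_i\|x_i\|_{H^{-1}}^2 .$$
For a confidence level $\delta\in(0,1)$, we set
$$N=\lceil2\log n\rceil,\qquad q=\log(4n/\delta).$$
The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

**Estimation objective.** We seek one estimator $\hat\theta$ such that, for each fixed $x$, the error $|x^\top(\hat\theta-\theta)|$ is of order $\|x\|_{H^{-1}}\sqrt{\log(2/\delta)}$ with probability $1-\delta$.

**Performance metric for bandits.** In round $t\le T$, the learner sees a set $\mathcal X_t$ of at most $K$ arms. It plays $x_t\in\mathcal X_t$ and observes a $\mathrm{Bernoulli}(\mu(x_t^\top\theta))$ reward. The sets are arbitrary but fixed in advance. With $x_t^*$ the best arm of $\mathcal X_t$, let
$$R_T=\mathbb E\sum_{t=1}^T\big[\mu(x_t^{*\top}\theta)-\mu(x_t^\top\theta)\big],\qquad v_t^*=\dot\mu(x_t^{*\top}\theta).$$
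The learner knows a number $\kappa$ such that $\dot\mu(x^\top\theta)\ge1/\kappa$ for all arms.

**Regularity assumption.** The following is used only in Theorems 2 and 3(b).

**Assumption 1.** All covariates and arms have norm at most $1$, and $\|\theta\|\le S$ for a known $S\ge1$.

## 3 Algorithms

We first recall why maximum likelihood fails. We then introduce the weights, define the estimator, and apply it to bandits. All proofs are in the Appendix.

### 3.1 Maximum likelihood with a fixed design

Up to constants, the bound of [10] for the MLE requires
$$\xi^2\big(d+\log(n'/\delta)\big)\le1,\tag{1}$$
where $n'$ is the number of distinct covariates. Since $d=\sum_i\dot\mu(x_i^\top\theta)\|x_i\|^2_{H^{-1}}\le n\xi^2/4$, this forces $n\gtrsim d^2$.

**Failure of the MLE.** The reason is visible in a simple design (cf. [18]). Repeat each basis vector $m$ times and take $\theta=\mathbf 1$. Every coordinate of the MLE has a bias of order $1/m$, always with the same sign. In the direction $\mathbf 1/\sqrt d$ these biases add up to $\sqrt d/m$, whereas the standard deviation is of order $1/\sqrt m$.

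### 3.2 Warm up: Weights with vanishing moments

Let $z_1,\dots,z_N$ be the complex solutions of $z^N=-1$, and put $\omega_j=\frac N2(1-z_j)$.

**Lemma 1.** *The formula $\Pr(W=\omega_j)=|\omega_j|^{-2}$ defines a probability distribution. It satisfies*
$$\mathbb EW=1,\qquad \mathbb EW^k=0\ \ (2\le k\le N),\qquad \mathbb E|W|^2=N,$$
*as well as $|W|\le N$ and $|\arg W|\le\pi/2-1/N$.*

Thus $\mathbb EF(W)=F(0)+F'(0)$ for every polynomial $F$ of degree at most $N$.

Here is the informal reason this helps. Let $F(w)$ be the root of the likelihood equation when observation $i$ has weight $w$. Then $F(0)$ does not depend on $y_i$, and $F'(0)$ is affine in $y_i$. After averaging over independent weights, the root is therefore nearly affine in each label. Its expectation is then close to its value at the noiseless labels $\mu(x_i^\top\theta)$, and that value is $\theta$ for all weights. The main work is to show that the complex root exists and remains where this reasoning is valid.

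### 3.3 The complex-weighted estimator

For $\lambda\ge0$ and weights $W_1,\dots,W_n$, define
$$\Phi(\vartheta)=\sum_{i=1}^nW_i\big(\mu(x_i^\top\vartheta)-y_i\big)x_i+\lambda\vartheta$$
on the convex set $\mathcal D=\{\vartheta\in\mathbb C^d:\max_i|\operatorname{Im}x_i^\top\vartheta|\le1/(2N)\}$. When $\lambda=0$, we assume that the $x_i$ span $\mathbb R^d$.

**Lemma 2.** *For all weights in $\{\omega_1,\dots,\omega_N\}$, the map $\Phi$ is strictly monotone on $\mathcal D$, and $\lambda$-strongly monotone if $\lambda>0$. In particular, it has at most one zero in $\mathcal D$.*

> **Algorithm 1: Complex-weighted logistic regression**
>
> 1. For $\ell=1,\dots,n$, draw fresh independent weights $W_1,\dots,W_n$ as in Lemma 1. Let $\vartheta_\ell$ be the zero of $\Phi$ in $\mathcal D$, or $0$ if there is none.
> 2. Return $\hat\theta=\frac1n\sum_\ell\operatorname{Re}\vartheta_\ell$.

**Theorem 1.** *Let $\lambda=0$, and suppose that*
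$$\xi^2N^3q\le c.\tag{2}$$
*For every $x\in\mathbb R^d$, with probability at least $1-\delta$,*
$$\Big|x^\top(\hat\theta-\theta)-x^\top H^{-1}\sum_i\varepsilon_ix_i\Big|\le C\xi N^2q\,\|x\|_{H^{-1}}$$
*and $\max_i|x_i^\top(\hat\theta-\theta)|\le C\xi\sqrt{Nq}$.*

Condition (2) involves $d$, $\kappa$ and $\theta$ only through $\xi$.

**Corollary 1.1.** *In the setting of Theorem 1, with probability at least $1-2\delta$,*
$$|x^\top(\hat\theta-\theta)|\le\Big(\sqrt{2\log(2/\delta)}+C\xi N^2q\Big)\|x\|_{H^{-1}}.$$
*Along any sequence of problems with $\xi\log^3n\to0$ and $x\neq0$, the ratio $x^\top(\hat\theta-\theta)/\|x\|_{\hat H^{-1}}$ converges in law to $\mathcal N(0,1)$. Here $\hat H$ is the Fisher information at $\hat\theta$.*

For a balanced design with bounded logits we have $\xi^2\asymp d/n$. Efficient inference is then possible as soon as $n\gg d\log^6n$. The next result shows that the logarithms in (2) cannot all be removed.

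**Proposition 1.** *For all large $d$, there are a design and a vector $x$ with the following properties. Whenever $\|\theta\|_\infty\le\log3$, both $\xi^2$ and $\|x\|^2_{H^{-1}}$ are at most $C/\log n$. Yet every estimator of $x^\top\theta$ errs by at least $d^{1/4}$, with probability at least $2/5$, for some such $\theta$.*

Regularization bounds the leverages automatically. This gives a result with no condition on the design beyond Assumption 1.

**Theorem 2.** *Let Assumption 1 hold, take $\lambda\ge CS^2N^3q$, and put $H_\lambda=H+\lambda I$. For every $x\in\mathbb R^d$, with probability at least $1-\delta$,*
$$|x^\top(\hat\theta-\theta)|\le2S^{3/2}\sqrt\lambda\,\|x\|_{H_\lambda^{-1}}.$$

In this setting $\Phi$ is Lipschitz on $\mathcal D$ with constant $L=\lambda+nN$. By Lemma 2, the map $\vartheta\mapsto\Pi_{\mathcal D}(\vartheta-\lambda L^{-2}\Phi(\vartheta))$ contracts by the factor $(1-\lambda^2/L^2)^{1/2}$. Each root can therefore be approximated with polynomially many Euclidean projections onto the polyhedron $\mathcal D$.

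### 3.4 Logistic bandits

**Theorem 3.** *Let $T\ge3$ and $\Lambda=\log^5T\cdot\log(KT)$.*

*(a) If the arm set is fixed, so that $v_t^*=v^*$, there is an algorithm with*
$$R_T\le C\sqrt{dv^*T\log(KT)}+C\kappa d\Lambda.$$

*(b) For changing arm sets under Assumption 1, there is an algorithm with*
$$R_T\le C\sqrt{S^5d\Lambda\sum\nolimits_tv_t^*}+CS^5\kappa d\Lambda.$$

Part (a) uses phased elimination, as in [18]. Part (b) uses Auer's layered scheme [3], with unknown variances replaced by confidence bounds from a separate estimate, as in [10, 17]. Both algorithms are specified in Appendix A.7.

For bounded $S$ and $\kappa$, both bounds are $\tilde O(\sqrt{dT})$ at every horizon $T\ge d$. This matches the $\Omega(\sqrt{dT})$ lower bound for $d$ orthogonal arms [4]. The bounds of [18] and [5] reach this order only when $T\gtrsim d^3$ and $T\gtrsim d^4$, respectively.

## 4 Conclusion

The $d^2$ burn-in of logistic regression can be avoided by changing the estimator. Complex weights cancel the bias to logarithmic order while keeping the estimating equation monotone. The exact power of the logarithm remains open, and for small $d$ condition (1) can be weaker than (2). We do not claim that the dependence on $\kappa$ or $S$ in Theorem 3 is optimal.

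## A Appendix

### A.1 Tools

Besides the scalar inequalities of Bernstein and Hoeffding, we use the following facts.

**Matrix Bernstein [24].** Let $Z_i$ be independent centered complex $m\times m$ matrices with $\|Z_i\|\le R$. Suppose that $\sum_i\mathbb EZ_iZ_i^*$ and $\sum_i\mathbb EZ_i^*Z_i$ have norm at most $\nu$. Then
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{\nu+Rt/3}\Big).$$

**Moment inequality [6, Theorem 2].** Let $F$ be a bounded real function of independent variables. Let $F_i'$ be its value after the $i$-th variable is resampled, and let $\mathbb E'$ average over the resampling only. With $V^+=\sum_i\mathbb E'(F-F_i')_+^2$, for all $r\ge2$,
$$\|(F-\mathbb EF)_+\|_{L^r}\le2\sqrt r\,\big\|\sqrt{V^+}\big\|_{L^r}.\tag{3}$$

**The link function.** We have $\ddot\mu(z)/\dot\mu(z)=-\tanh(z/2)$, which has modulus at most $1$ when $|\operatorname{Im}z|\le\pi/2$. For such $z$ and real $\eta$, it follows that
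$$\dot\mu(\eta+z)=\dot\mu(\eta)e^{h}\ \text{ for some }|h|\le|z|,\qquad|\ddot\mu(\eta+z)|\le|\dot\mu(\eta+z)|.\tag{4}$$

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $m_k=\sum_j\omega_j^k/|\omega_j|^2$. Direct computation gives $\bar\omega_j=-\omega_j/z_j$ and $|\omega_j|^2=N\operatorname{Re}\omega_j$.

For $2\le k\le N$, we get $m_k=-\sum_jz_j\omega_j^{k-2}$. This is a combination of the sums $\sum_jz_j^l$ with $1\le l\le N-1$, so it vanishes. The number $m_1$ is real by conjugation symmetry, so $m_1=\sum_j1/N=1$. Expanding $(1-2\omega_j/N)^N=-1$ now gives $m_0-2m_1=-m_0$, so $m_0=1$.

The claims $\mathbb E|W|^2=N$ and $|W|\le N$ are immediate. Finally, $m_0=1$ forces $|\omega_j|\ge1$. Hence $\cos(\arg\omega_j)=|\omega_j|/N\ge1/N$, which gives the bound on the argument. ∎

*Proof of Lemma 2.* By (4), $|\arg\dot\mu(x_i^\top\vartheta)|\le1/(2N)$ on $\mathcal D$. By Lemma 1, $W_i\dot\mu(x_i^\top\vartheta)$ therefore has positive real part. For $\vartheta,\vartheta+h\in\mathcal D$,
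$$\operatorname{Re}h^*\big(\Phi(\vartheta+h)-\Phi(\vartheta)\big)=\lambda\|h\|^2+\sum_i|x_i^\top h|^2\int_0^1\operatorname{Re}\big[W_i\dot\mu(x_i^\top(\vartheta+sh))\big]ds.$$
This is at least $\lambda\|h\|^2$, and it is positive for $h\ne0$. ∎

### A.3 A general expansion

Let $\theta_\circ$ minimize the expected logistic loss plus $\frac\lambda2\|\cdot\|^2$. For $\lambda=0$ this is $\theta$. Define
$$\eta_i=x_i^\top\theta_\circ,\qquad v_i=\dot\mu(\eta_i),\qquad\rho_i=y_i-\mu(\eta_i),\qquad b_i=\mathbb E\rho_i,$$
$$H_\circ=\sum_iv_ix_ix_i^\top+\lambda I,\qquad u_i=H_\circ^{-1/2}x_i.$$
Optimality of $\theta_\circ$ means that $\sum_ib_ix_i=\lambda\theta_\circ$.

**Proposition 2.** *Let $\xi>0$ and $\sigma\ge1$ be any numbers with*
$$\max_i\|u_i\|\le\xi,\quad\sum_i\mathbb E[\rho_i^2]u_iu_i^\top\preceq\sigma^2I,\quad\xi^2\sum_ib_i^2\le\sigma^2,\quad\sigma^2\xi^2N^3q\le c.\tag{5}$$
*For every $x$, with probability at least $1-\delta/2$,*
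$$\Big|x^\top(\hat\theta-\theta_\circ)-x^\top H_\circ^{-1}\sum_i\varepsilon_ix_i\Big|\le C\sigma^2\xi N^2q\,\|x\|_{H_\circ^{-1}}$$
*and $\max_i|x_i^\top(\hat\theta-\theta_\circ)|\le C\sigma\xi\sqrt{Nq}$.*

*Proof.* There are five steps. *Step 1* replaces the estimating equation by a truncated one that is a contraction. *Step 2* bounds the total effect of resampling the observations. *Step 3* turns a bound on the mean of the remainder into concentration. *Step 4* bounds that mean by introducing the noise one label at a time. *Step 5* averages over the draws of the weights.

Set
$$a=A\sigma\xi\sqrt{Nq},\qquad\alpha=Na,$$
where the absolute constant $A\ge4$ is fixed in Step 3. In Steps 1–4 the constants $C$ do not depend on $A$. The constant $c$ is chosen last, so that $\alpha\le A\sqrt c$ and $N\xi\sqrt q\le\sqrt c$ are as small as needed. Note that $N\xi\le\alpha$.

We regard $\mathbb C^d$ as a real space with inner product $\langle p,z\rangle=\operatorname{Re}p^*z$. Since $\sum_iv_iu_iu_i^\top\preceq I$, all $z\in\mathbb C^d$ and $c_i\in\mathbb C$ satisfy
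$$\sum_iv_i|u_i^\top z|^2\le\|z\|^2,\qquad\Big\|\sum_iv_ic_iu_i\Big\|^2\le\sum_iv_i|c_i|^2.\tag{6}$$

***Step 1:*** *A truncated equation.*

Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\phi_i(z)=\chi(|z|/a)\Big[\frac{\mu(\eta_i+z)-\mu(\eta_i)}{v_i}-z\Big],$$
with $\phi_i(z)=0$ for $|z|\ge2a$. The bracket and its derivative vanish at $0$. By (4), its second derivative is at most $e$ in modulus on the unit disc. As a map on $\mathbb R^2$, $\phi_i$ therefore satisfies $\|D\phi_i\|\le Ca$ and $\|D^2\phi_i\|\le C$ everywhere.

For $w\in\mathbb C^n$ and $\rho\in[-1,1]^n$, put
$$E_w=\sum_i(w_i-1)v_iu_iu_i^\top,\qquad g=\sum_i(w_i\rho_i-b_i)u_i,$$
$$R_w(\beta)=E_w\beta+\sum_iw_iv_i\phi_i(u_i^\top\beta)u_i.$$
We study the equation
$$\beta+R_w(\beta)=g,\tag{7}$$
and write $\gamma=\beta-g$ and $M=\max_j|u_j^\top\beta|$.

Take the actual weights and residuals, suppose that $M\le a$, and let $\vartheta=\theta_\circ+H_\circ^{-1/2}\beta$. Then $\vartheta\in\mathcal D$, because $a\le1/(2N)$. Substitution gives $H_\circ^{-1/2}\Phi(\vartheta)=\beta+R_w(\beta)-g$. By Lemma 2, such a solution of (7) yields the root used by Algorithm 1.

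Call $w$ *admissible* if $\max_i|w_i|\le3N$ and $\|E_w\|\le2\alpha$. By (6), $R_w$ is then Lipschitz with constant $C\alpha\le1/4$, and $R_w(0)=0$. So (7) has a unique solution, and
$$\|\gamma\|\le C_0\alpha\|g\|,\qquad\max(\|\beta\|,\|\gamma\|)\le\tfrac43\|g\|\le B:=6nN\xi,\tag{8}$$
where $C_0$ is absolute. For inadmissible $w$ we set $\beta=\gamma=0$.

Now change a single pair $(w_i,\rho_i)$ to $(w_i',\rho_i')$, keeping the weights bounded by $3N$. This changes $E_w$ by at most $2N\xi^2\le\alpha/2$. If both weight vectors are admissible, the difference $\Delta_i=\beta'-\beta$ satisfies
$$\Delta_i+R_w(\beta+\Delta_i)-R_w(\beta)=(s_i+t_i)u_i,\tag{9}$$
where
$$s_i=w_i'\rho_i'-w_i\rho_i,\qquad t_i=-(w_i'-w_i)v_i\big[u_i^\top\beta'+\phi_i(u_i^\top\beta')\big].$$
We have $\|\Delta_i\|\le2\xi|s_i+t_i|$, $|s_i|\le6N$ and $|t_i|\le3N(M+\xi\|\Delta_i\|)$. Since $N\xi$ is small, this gives
$$\|\Delta_i\|\le CN\xi(1+M),\qquad|M'-M|\le\tfrac a8(1+M).\tag{10}$$

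***Step 2:*** *The total effect of resampling.*

For $0\le k\le n$, let *hybrid $k$* use the random weights $W$, the actual residuals $\rho_i$ for $i\le k$, and $\rho_i=b_i$ for $i>k$. Since $b_i^2\le\mathbb E\rho_i^2$, condition (5) holds for each hybrid. Fix one, and define
$$\mathcal G=\Big\{\|E_W\|\le\alpha,\ \ \Big\|\sum_i|W_i\rho_i|^2u_iu_i^\top\Big\|\le2N\sigma^2\Big\}.$$

Apply matrix Bernstein on the span of the $u_i$, which has dimension at most $n$. For $E_W$ take $R=\nu=N\xi^2$ and $t=\alpha$. For the centered second sum take $R=N^2\xi^2$, $\nu=N^3\xi^2\sigma^2$ and $t=N\sigma^2$. This yields
$$\Pr(\mathcal G^c)\le2ne^{-3A^2N^2q/8}+2ne^{-3/(8N\xi^2)}\le e^{-N^2q}.\tag{11}$$

Fix an outcome in $\mathcal G\cap\{M\le2\}$. For each $i$ separately, resample the pair $(W_i,\rho_i)$. The new weights remain admissible. For a family $z=(z_i)$ of vectors, where $z_i$ depends on the $i$-th resampled pair, define the seminorm
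$$\|z\|_\star^2=\sup_{\|p\|\le1}\sum_i\mathbb E'\langle p,z_i\rangle^2.$$
Applying one real-linear map to all $z_i$ multiplies this seminorm by at most the norm of that map.

Write $su=(s_iu_i)_i$ and $tu=(t_iu_i)_i$. We have $\mathbb E'|s_i|^2\le2|W_i\rho_i|^2+2N\mathbb E\rho_i^2$, and (10) gives $|t_i|\le4Nv_i(M+a)$. By (5), (6) and the definition of $\mathcal G$,
$$\|su\|_\star\le C\sigma\sqrt N,\qquad\|tu\|_\star\le CN(M+a).$$

Let $J=I+DR_W(\beta)$. This real-linear map does not depend on $i$, and it satisfies $\|J^{-1}\|\le2$ and $\|J^{-1}-I\|\le C\alpha$. Taylor's formula in (9) gives
$$J\Delta_i=(s_i+t_i)u_i-Q_i,\qquad|\langle p,Q_i\rangle|\le CN\sum_jv_j|u_j^\top p|\,|u_j^\top\Delta_i|^2 .$$
By Cauchy–Schwarz, (6) and (10),
$$\langle p,Q_i\rangle^2\le CN^4\xi^2\sum_jv_j|u_j^\top p|^2\,|u_j^\top\Delta_i|^2.$$
For each $j$, treating real and imaginary parts separately gives $\sum_i\mathbb E'|u_j^\top\Delta_i|^2\le2\xi^2\|\Delta\|_\star^2$. Summing over $i$ and using (6) again, we obtain
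$$\|Q\|_\star\le CN^2\xi^2\|\Delta\|_\star.$$

This term can be absorbed in the inequality $\|\Delta\|_\star\le2(\|su\|_\star+\|tu\|_\star+\|Q\|_\star)$. Moreover, the change in $\gamma$ is
$$\Delta_i-s_iu_i=(J^{-1}-I)(s_iu_i)+J^{-1}(t_iu_i-Q_i).$$
Since $N^3\xi^2\le\alpha\sqrt N$, we conclude that on $\mathcal G\cap\{M\le2\}$,
$$\|\Delta\|_\star\le CN\sigma,\qquad\|\Delta-su\|_\star\le C(\alpha\sigma\sqrt N+NM).\tag{12}$$

***Step 3:*** *From the mean to concentration.*

Suppose that a hybrid satisfies
$$\mathbb E\min(M,1)\le\tfrac12,\qquad\|\mathbb E\gamma\|\le C_0\alpha\sigma\sqrt N+24N\xi.\tag{13}$$
We show that then, for all unit vectors $p$,
$$\Pr(M>a/2)\le e^{-3q},\qquad\|\langle p,\gamma\rangle\|_{L^q}\le C\alpha\sigma\sqrt{Nq}.\tag{14}$$
For each function $F$ used below, (8) gives the crude bound $\sqrt{V^+}\le2\sqrt nB$. Note that $2\sqrt nBe^{-N}\le12N\xi$.

First take $F=\min(M,1)$. On $\mathcal G\cap\{M>2\}$, (10) gives $M_i'\ge1$, so $V^+=0$. On $\mathcal G\cap\{M\le2\}$, let $j$ attain the maximum defining $M$. Then $(F-F_i')_+\le|u_j^\top\Delta_i|$, so (12) gives $\sqrt{V^+}\le CN\sigma\xi$.

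Apply (3) with $r=Nq$, using (11) and the crude bound on $\mathcal G^c$. We get
$$\|(F-\mathbb EF)_+\|_{L^{Nq}}\le C\sigma\xi N^{3/2}\sqrt q\le\frac1{2e}.$$
By (13) and Markov's inequality, $\Pr(M\ge1)\le e^{-Nq}$.

Next take $F=\pm\langle p,\gamma\rangle$. The second bound in (12) controls $\sqrt{V^+}$ outside an event of probability at most $2e^{-Nq}$. On that event we use the crude bound. Then (3) with $r=q$ and (13) give
$$\|\langle p,\gamma\rangle\|_{L^q}\le C\sqrt q\,\big(\alpha\sigma\sqrt N+N\|M\|_{L^q}\big).\tag{15}$$

The variable $u_j^\top g$ is a sum of independent centered terms, each bounded by $2N\xi^2$, with total variance at most $N\sigma^2\xi^2$. Bernstein's inequality gives $\|u_j^\top g\|_{L^q}\le C\sigma\xi\sqrt{Nq}$.

Since $q\ge\log n$, the $L^q$ norm of a maximum of $n$ variables is at most $e$ times the largest of their norms. Using $|u_j^\top\beta|\le|u_j^\top g|+|u_j^\top\gamma|$, (15) and $\alpha\le1$, we find
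$$\|M\|_{L^q}\le C\sigma\xi\sqrt{Nq}+CN\xi\sqrt q\,\|M\|_{L^q}.$$
The last term can be absorbed. Hence $\|M\|_{L^q}\le C_1\sigma\xi\sqrt{Nq}$, where $C_1$ depends on neither $A$ nor the hybrid.

Fix $A=\max(4,2e^3C_1)$. Markov's inequality gives the first part of (14). Substituting $N\|M\|_{L^q}\le\alpha$ into (15) gives the second.

***Step 4:*** *The mean.*

We index $\gamma$ and $M$ by the hybrid, and prove by induction that
$$\mathbb E\min(M_k,1)\le\tfrac12,\qquad\|\mathbb E\gamma_k\|\le C_0\alpha\sigma\sqrt N+24N\xi k/n.\tag{16}$$
For $k=0$ we have $g=\sum_i(W_i-1)b_iu_i$, so $\mathbb E\|g\|^2\le N\sigma^2$ by (5). Both claims follow from (8).

Assume (16) for $k-1$, so that (14) holds for that hybrid. Replace the $k$-th weight by $0$, which makes hybrids $k-1$ and $k$ coincide. Denote the resulting quantities by $w^0$, $g^0$ and $M^0$, and let
$$\mathcal B=\{\|E_{w^0}\|\le3\alpha/2,\ M^0\le3a/4\}.$$
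This event is independent of $(W_k,y_k)$. By Step 1, it contains $\{\|E_W\|\le\alpha,\ M_{k-1}\le a/2\}$. Therefore $\Pr(\mathcal B^c)\le2e^{-3q}\le n^{-2}$.

Fix the other variables so that $\mathcal B$ holds. Give observation $k$ an arbitrary weight $z$ with $|z|<3N$ and an arbitrary residual $r\in[-1,1]$. The weights are admissible, and (10) shows that the solution has $M<a$. In particular, $\mathbb E\min(M_k,1)\le a+n^{-2}\le1/2$.

Equation (7) now reads
$$\beta+R_{w^0}(\beta)=g^0+z\Big(r-v_k\big[u_k^\top\beta+\phi_k(u_k^\top\beta)\big]\Big)u_k.$$
The cutoff is inactive near the solution. The equation is thus holomorphic in $(\beta,z)$ there, with invertible Jacobian in $\beta$. By the implicit function theorem and uniqueness, $z\mapsto\gamma(z,r)$ is holomorphic on $|z|<3N$. The equation also shows that $\gamma(0,r)$ does not depend on $r$, and that $\partial_z\gamma(0,r)$ is affine in $r$.

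By (8) and Cauchy's estimate, the $j$-th Taylor coefficient of $\gamma(\cdot,r)$ has norm at most $B(3N)^{-j}$. Lemma 1 then gives
$$\big\|\mathbb E_{W_k}\gamma(W_k,r)-\gamma(0,r)-\partial_z\gamma(0,r)\big\|\le B\sum_{j>N}3^{-j}\le Bn^{-2}.$$
Hybrid $k$ uses $r=\rho_k$, and hybrid $k-1$ uses $r=b_k=\mathbb E\rho_k$. The affine parts have the same expectation. Consequently,
$$\|\mathbb E\gamma_k-\mathbb E\gamma_{k-1}\|\le2Bn^{-2}+2B\Pr(\mathcal B^c)\le24N\xi/n.$$
This proves (16). So (14) holds for hybrid $n$, which is the actual data.

***Step 5:*** *Averaging.*

By (11) and (14), except with probability $2ne^{-3q}\le e^{-q}$, all $n$ draws in Algorithm 1 are admissible and have $M\le a$. On this event, Step 1 gives $\max_i|x_i^\top(\hat\theta-\theta_\circ)|\le a$ and
$$H_\circ^{1/2}(\hat\theta-\theta_\circ)=\sum_i\varepsilon_iu_i+\frac1n\sum_{\ell,i}\big(\operatorname{Re}W_i^{(\ell)}-1\big)\rho_iu_i+\frac1n\sum_\ell\operatorname{Re}\gamma^{(\ell)}.$$

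Take the inner product with the real unit vector in the direction of $H_\circ^{-1/2}x$. Given the labels, the second term is a sum of $n^2$ independent centered variables, each bounded by $N\xi/n$. By Hoeffding's inequality it is at most $CN\xi\sqrt q$ in absolute value, except with probability $2e^{-q}$.

By (14), Minkowski's inequality and Markov's inequality, the third term is at most $C\sigma^2\xi N^2q$ in absolute value, except with probability $e^{-q}$. The total failure probability is at most $4e^{-q}\le\delta/2$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1.1

For $\lambda=0$ we have $\theta_\circ=\theta$, $b_i=0$ and $\mathbb E\rho_i^2=v_i$. So (5) holds with $\sigma=1$, and Proposition 2 gives Theorem 1.

The normalized linear term $\sum_i\varepsilon_ix^\top H^{-1}x_i/\|x\|_{H^{-1}}$ has variance $1$, and its independent centered summands are bounded by $\xi$. Bernstein's inequality gives the bound in the corollary.

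If $\xi\log^3n\to0$, take $\delta=1/n$. The linear term is asymptotically normal by Lindeberg's theorem, and the normalized remainder tends to zero in probability. By (4) and the second claim of Theorem 1, $\|x\|_{\hat H^{-1}}/\|x\|_{H^{-1}}\to1$ in probability. ∎

### A.5 Proof of Theorem 2

Let $D=\theta-\theta_\circ$, $h_i=x_i^\top D$ and $\bar v_i=\dot\mu(x_i^\top\theta)$. Each product $b_ih_i$ is nonnegative, and
$$\sum_ib_ih_i=\lambda\theta_\circ^\top D=\lambda(\theta^\top D-\|D\|^2).$$
Hence $\|D\|\le S$ and $\sum_ib_ih_i\le\lambda S^2/4$. By (4),
$$\frac{\bar v_i|h_i|}{1+|h_i|}\le\bar v_i(1-e^{-|h_i|})\le|b_i|\le\frac{|h_i|}4.$$
It follows that $\sum_ib_i^2\le\lambda S^2/16$, and that
$$\|D\|^2_{H_\lambda}\le(1+S)\lambda S^2/4+\lambda S^2\le2\lambda S^3.\tag{17}$$

If $|h_i|\le1$, then $\bar v_i\le ev_i$. Otherwise $\bar v_i\le2b_ih_i$. Since $H_\circ\succeq\lambda I$ and $\|x_i\|\le1$,
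$$H_\lambda+\sum_ib_i^2x_ix_i^\top\preceq eH_\circ+\tfrac9{16}\lambda S^2I\preceq4S^2H_\circ.$$
As $\mathbb E\rho_i^2=\bar v_i+b_i^2$, condition (5) holds with $\sigma=2S$ and $\xi=\lambda^{-1/2}$. Also $\|x\|_{H_\circ^{-1}}\le2S\|x\|_{H_\lambda^{-1}}$.

Apply Proposition 2, and bound the linear term by Bernstein's inequality. With probability at least $1-\delta$,
$$|x^\top(\hat\theta-\theta_\circ)|\le CS\sqrt{Nq}\,\|x\|_{H_\circ^{-1}}\le\tfrac12S\sqrt\lambda\,\|x\|_{H_\lambda^{-1}},$$
provided the constant in the lower bound on $\lambda$ is large enough. Adding the bias from (17) completes the proof. ∎

### A.6 Proof of Proposition 1

We use moment matching, as in [14]. Repeat each basis vector $m=\lfloor(\log d)/13\rfloor$ times, and let $x=\mathbf 1/\sqrt d$. If $\|\theta\|_\infty\le\log3$, then $H\succeq(3m/16)I$. This gives the first claim.

Let $k$ be the odd number in $\{m+1,m+2\}$, and put $p_j=\frac14+\frac j{2k}$ for $0\le j\le k$. Under each of two priors, the coordinates of $\theta$ are i.i.d. copies of $\mu^{-1}(p_j)$. Here $j$ is $\mathrm{Binomial}(k,\frac12)$, conditioned to be even under the first prior and odd under the second.

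For smooth $f$, the two means of $f(p_j)$ differ by $2^{1-k}$ times a $k$-th finite difference. Up to sign, this equals $2^{1-k}(2k)^{-k}f^{(k)}(p)$ for some $p\in[\frac14,\frac34]$.

The likelihood of $m$ labels is a polynomial in $p_j$ of degree $m<k$. So the data have the same law under both priors. For $f=\mu^{-1}$ and odd $k$, we have $f^{(k)}\ge(k-1)!$. The two prior means of $x^\top\theta$ therefore differ by at least $\Gamma=\sqrt d\,22^{-k}$.

Under one of the priors, the estimate is at distance at least $\Gamma/2$ from the prior mean with probability at least $1/2$. By Chebyshev's inequality, $x^\top\theta$ is within $4$ of that mean with probability at least $0.9$. The error is thus at least $\Gamma/2-4$ with probability at least $2/5$. Since $(\log22)/13<1/4$, this exceeds $d^{1/4}$ for large $d$. ∎

### A.7 Proof of Theorem 3

We may assume $d\le T$, since otherwise both bounds are trivial. Every data set is padded with zero covariates to size $n=T$. We use $\delta=1/(KT^3)$, so $q\le C\log(KT)$. A union bound over arms and estimates shows that failures of the confidence bounds below contribute $O(1)$ to the regret.

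We also use the following consequence of (4). If an arm has logit gap $h\le4$ in round $t$, then its variance is at least $e^{-4}v_t^*$ and its regret is at most $e^4v_t^*h$.

**Part (a).** We may assume that the arms span $\mathbb R^d$. By [13], every finite set in $\mathbb R^d$ has a design $\pi$, supported on at most $Cd\log(2d)$ points, such that $x^\top(\sum_{x'}\pi(x')x'x'^\top)^+x\le2d$ for all its elements. An *$m$-design* plays each support point $\lceil m\pi(x)\rceil$ times.

A *warm-up block* is an $m_0$-design for all arms, with $m_0=\lceil C\kappa dN^4q\rceil$. Any data set containing such a block has $\|x\|^2_{H^{-1}}\le2\kappa d/m_0$ for every arm. Condition (2) then holds, and Corollary 1.1 bounds each error by $2\sqrt q\,\|x\|_{H^{-1}}\le1$.

The algorithm runs the following phases until round $T$.

- *Phase $0$.* Play a warm-up block and compute $\hat\theta$. Keep the arms whose estimated logit is within $2$ of the largest. Set $\hat v=e^{-5}\dot\mu(\max_xx^\top\hat\theta)$.
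- *Phase $\ell\ge1$.* Play a fresh warm-up block and a $2^\ell$-design for the surviving arms. Compute $\hat\theta$ from this phase alone. Keep the survivors whose estimated logit is within $2\epsilon_\ell$ of the largest among them, where $\epsilon_\ell=2\sqrt{2dq/(\hat v2^\ell)}$.

Given the past, each phase has a fixed design. After phase $0$, the best arm survives and all survivors have logit gap at most $4$. Also $e^{-6}v^*\le\hat v\le e^{-4}v^*$, so $\hat v$ is a lower bound on their variances.

In phase $\ell$, the errors on the survivors are therefore at most $\epsilon_\ell$. The best arm survives, and the remaining gaps are at most $4\epsilon_\ell$.

The warm-up block and the extra pulls due to rounding cost at most $Cm_0$ per phase. The remaining pulls of phase $\ell\ge2$ cost at most
$$C2^\ell v^*\epsilon_{\ell-1}\le C\sqrt{dqv^*2^\ell}.$$
Phase $\ell$ starts only if $2^{\ell-1}\le T$. Summing over the phases proves (a).

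**Part (b).** Take $\lambda=CS^2N^3q$ as in Theorem 2, and let $\zeta=2S^{3/2}\sqrt\lambda$. For each level $s=0,\dots,\lceil\log_2T\rceil$, maintain a set $\Psi_s$ of rounds and the matrix
$$V_s=\lambda I+\sum_{\tau\in\Psi_s}\hat v_\tau x_\tau x_\tau^\top.$$
In round $t$, start with all of $\mathcal X_t$ and pass through the levels in increasing order, breaking ties by a fixed rule.

- If a surviving arm has $\zeta\|x\|_{V_s^{-1}}>2^{-s}$, play it, add $t$ to $\Psi_s$, and end the round. Set $\hat v_t=1/\kappa$ if $s=0$, and $\hat v_t=e^{-1}\dot\mu(x_t^\top\hat\theta_{t,0})$ otherwise.
- Otherwise, compute $\hat\theta_{t,s}$ from $\Psi_s$ with fresh weights. Keep the survivors whose estimated logit is within $2^{1-s}$ of the largest among them.

If all levels are passed, play any survivor.

*Validity of the intervals.* Generate the reward of round $t$ from an independent uniform variable $U_t$. The set $\Psi_s$ and the arms played in it are determined by the arm sets and by the labels and weights of the levels below $s$. Reveal the levels in increasing order. The variables $U_t$ of unrevealed rounds remain independent and uniform. So, given the lower levels, level $s$ has a fixed design, and Theorem 2 applies at every round.

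Suppose that all these bounds hold. We claim that $\hat v_t\le\dot\mu(x_t^\top\theta)$. At level $0$ this holds by the definition of $\kappa$. A round that passes level $0$ therefore has logit errors at most $1$, and (4) gives
$$e^{-2}\dot\mu(x_t^\top\theta)\le\hat v_t\le\dot\mu(x_t^\top\theta).$$
Thus each $V_s$ is dominated by the matrix $H_\lambda$ of its level. Passing level $s$ then preserves the best arm and leaves logit gaps of at most $4\cdot2^{-s}$.

*Regret.* The elliptical potential lemma [1], applied to the vectors $\sqrt{\hat v_t}\,x_t$, gives
$$\sum_{t\in\Psi_s}\hat v_t\|x_t\|^2_{V_s^{-1}}\le2d\log(1+T),$$
with $V_s$ evaluated before each update. Hence $\sum_{t\in\Psi_s}\hat v_t\le C4^s\zeta^2d\log T$. For $s=0$ this means $|\Psi_0|\le C\kappa\zeta^2d\log T$.

For $s\ge1$, a round in $\Psi_s$ has logit gap at most $8\cdot2^{-s}\le4$, and so $\hat v_t\ge e^{-6}v_t^*$. These rounds contribute at most
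$$C2^{-s}\sum_{t\in\Psi_s}v_t^*\le C\zeta\sqrt{d\log T\sum\nolimits_{t\in\Psi_s}v_t^*}.$$
Rounds that pass all levels contribute $O(1)$ in total. Cauchy–Schwarz over the levels gives
$$R_T\le C\zeta\log T\sqrt{d\sum\nolimits_tv_t^*}+C\kappa\zeta^2d\log T.$$
Since $\zeta^2\le CS^5\log^3T\cdot\log(KT)$, this proves (b). ∎
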